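\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{\textsc{Theorem}}
\newtheorem{corollary}{\textsc{Corollary}}
\newtheorem{lemma}{\textsc{Lemma}}
\newtheorem{proposition}{\textsc{Proposition}}
\theoremstyle{remark}
\newtheorem{remark}{\textsc{Remark}}

\newcommand{\bs}{\mathbf{s}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bt}{{\boldsymbol\theta}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\tr}{\operatorname{tr}}

\title{\bf Beyond Compact Parameter Sets: On Unrestricted Maximum Likelihood for the Confluent Hypergeometric Class}
\author{Claude}
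\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The Confluent Hypergeometric (CH) covariance combines Mat\'ern smoothness with a polynomial tail. Ma and Bhadra proved that the maximum likelihood estimator of its microergodic parameter $c$ has a $\mathcal N(0,2c^2)$ limit under infill asymptotics. Their theorem requires dimension $d\le3$, tail parameter $\alpha>d/2$ and a compact search region, and they left the long-range case $\alpha\le d/2$ open. With the smoothness known, as in their theorem, we treat every $\alpha>0$, every dimension and maximization over the entire parameter space. Along any increasing sequence of designs in a bounded domain, the estimator is strongly consistent and $\sqrt n$-consistent. The $\mathcal N(0,2c^2)$ limit holds if and only if an explicit function $\Delta_n$ of the maximin distances of the design tends to zero, and the error of the normal approximation is $O(\Delta_n)$. In dimensions one to four this gives the Berry--Esseen rates $n^{-1/2}$, $n^{-1/2}\log n$, $n^{-1/6}$ and $(\log n)^{-1/2}$ for every such sequence. From dimension five on, the limit fails on regular designs. The same results hold for the Mat\'ern class with an unrestricted range parameter.
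\end{abstract}

\section{Introduction}\label{sec:intro}

Kriging predicts a spatial process from its values at finitely many sites, using a covariance function that is usually fitted to the same data by maximum likelihood. Let $\{Z(\bs):\bs\in\D\}$ be a zero mean isotropic Gaussian process on a bounded set $\D\subset\R^d$. Under infill asymptotics the number $n$ of sites grows while $\D$ stays fixed. Only the so-called microergodic functions of the covariance parameters can then be estimated consistently \citep{Stein1999,Zhang2004}.

The Mat\'ern covariance is the standard model in this setting. To allow for dependence that decays slowly with distance, \citet{MaBhadra} introduced the \emph{Confluent Hypergeometric} (CH) class
\begin{equation}\label{eq:CH}
C(h;\nu,\alpha,\beta,\sigma^2)=\frac{\sigma^2\beta^{2\alpha}\Gamma(\nu+\alpha)}{\Gamma(\nu)\Gamma(\alpha)}\int_0^\infty x^{\nu-1}(x+\beta^2)^{-(\nu+\alpha)}e^{-\nu h^2/x}\,dx .
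\end{equation}
Here $\nu>0$ is the smoothness, $\beta>0$ is a scale, $\sigma^2>0$ is the variance, and the tail is of order $h^{-2\alpha}$ with $\alpha>0$. Their main result on estimation (their Theorem~5) concerns the microergodic parameter
\[
c=\sigma^2\beta^{-2\nu}\Gamma(\nu+\alpha)/\Gamma(\alpha).
\]
Suppose that $\nu$ is known, $d\le3$, the true tail parameter exceeds $d/2$, and $(\alpha,\beta)$ is searched over a compact rectangle in $(d/2,\infty)\times(0,\infty)$. Then the maximum likelihood estimator (MLE) $\hat c_n$ is strongly consistent for the true value $c_0$, and
\begin{equation}\label{eq:CLT}
\sqrt n\,(\hat c_n-c_0)\stackrel{\mathcal L}{\longrightarrow}\mathcal N(0,2c_0^2).
\end{equation}
They pose the case $\alpha\le d/2$, where the covariance is not integrable, as an open problem. It is the case that arises in their application to satellite data on carbon dioxide, where the fitted $\alpha$ is about $0.38$.

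For the Mat\'ern class in $d\le3$, the limit \eqref{eq:CLT} is due to \citet{Ying1991}, \citet{Du2009}, \citet{Wang2011} and \citet{Kaufman2013}, with the range fixed or confined to a compact interval. \citet{Li2022} allows an unbounded range in a Bayesian analysis, again for $d\le3$. The range becomes microergodic when $d\ge4$ \citep{Anderes2010,Pillai2026}, and \citet{Castruccio2026a} explains such thresholds for a wide class of bounded spectral densities. For the CH class, \citet{Yarger} extend the equivalence results of Ma and Bhadra to multivariate fields, keeping $\alpha>d/2$ and $d\le3$. \citet{Simas2026} prove joint asymptotic normality of the MLE of scale and smoothness on regular grids, over a compact set and with the other parameters fixed.

The closest general result is that of \citet{Castruccio2026b}, who proves efficiency of the MLE for spectral densities with a power-law expansion, in all dimensions. That work also covers unknown smoothness and measurement error, which we do not consider. Its general theorems keep the nuisance parameters in a compact set and assume that the likelihood has no distant near-maximizers. The conditions are verified for the Mat\'ern class on grids and on some other designs without large gaps, while arbitrary designs are covered for the Mat\'ern class in $d\le3$.

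In this paper we prove that distant near-maximizers are improbable over the whole CH parameter space, with no condition on gaps or on the minimal spacing of the sites. This settles the case $\alpha\le d/2$ and removes the compact search region. It also yields $\sqrt n$-consistency in all dimensions, a Berry--Esseen bound, and a condition on the design that is necessary and sufficient for \eqref{eq:CLT}. To our knowledge, the results for an unrestricted range, the Berry--Esseen bound and the design criterion are new for the Mat\'ern class as well.

The proofs draw on several known ideas. The profile likelihood is the density of the direction of the data vector, which has an angular Gaussian law \citep{Tyler1987}. We control its supremum through Hellinger affinities and a Sobolev inequality, following the method of \citet{IH1981}. The affinities are bounded using the maximin ordering and vectors with local vanishing moments, both familiar from fast algorithms for kernel matrices \citep{Guinness2018,Schafer2021}.

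Section~\ref{sec:mix} gives a parameterization that contains both the CH and the Mat\'ern classes. Section~\ref{sec:theory} states the results, Section~\ref{sec:ill} illustrates them, and Section~\ref{sec:conc} lists some remaining questions. The proofs are in the Supplementary Material that follows the references.

\section{The CH Class as a Mixture of Gaussian Covariances}\label{sec:mix}

Fix $\nu>0$, and put
\[
t=\frac{4\nu(\alpha+\nu)}{\beta^2},\qquad b=\frac1{\alpha+\nu},\qquad u=\log t,\qquad \eta=-\log(1-\nu b),\qquad \bt=(u,\eta).
\]
The map $(\alpha,\beta)\mapsto\bt$ is a bijection from $(0,\infty)^2$ to $\R\times(0,\infty)$. The substitution $x=4\nu v$ turns \eqref{eq:CH} into $cK_\bt(h)$, where
\begin{equation}\label{eq:K}
K_\bt(h)=\frac{(4\nu)^\nu}{\Gamma(\nu)}\int_0^\infty v^{\nu-1}w_\bt(v)\,e^{-h^2/(4v)}\,dv,\qquad w_\bt(v)=(1+btv)^{-1/b}.
\end{equation}
At $b=\eta=0$ we set $w_\bt(v)=e^{-tv}$. Then $cK_\bt$ is the Mat\'ern covariance with range $\phi=(2\nu/t)^{1/2}$ and variance $c(2\phi^2)^\nu$, in the parameterization of \citet{MaBhadra}. Our parameter space is the closed half-plane
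\[
\HH=\R\times[0,\infty),
\]
whose interior is the CH class and whose boundary is the Mat\'ern class.

\begin{remark}
The model degenerates in three directions. The variance $K_\bt(0)$ diverges as $t\to0$ or $\alpha\to0$, and the correlation between distinct sites vanishes as $t\to\infty$. When $t\to\infty$ and $\alpha\to0$ together, the correlation matrix can approach any equicorrelation matrix with nonnegative entries. The usual proof of \eqref{eq:CLT} bounds $\hat c_n$ by its values at two corners of a compact search region, and so gives no control in these directions.
\end{remark}

\section{Theoretical Properties of the Unrestricted MLE}\label{sec:theory}

We write $A\lesssim B$ if $A$ is at most a constant multiple of $B$, and $A\asymp B$ if $A\lesssim B\lesssim A$.

\subsection{Sampling Designs}

Choose the unit of length so that $\D$ has diameter at most one, and let $\D_n\subset\D$ consist of $n$ distinct sites. List them in a \emph{maximin order}: $\bs_1$ is arbitrary, and $\bs_k$ is a site farthest from $\{\bs_1,\dots,\bs_{k-1}\}$. Let $r_k=r_{k,n}$ be that distance, with $r_1=1$. Then $r_1\ge\dots\ge r_n>0$. Define
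\[
\tau_j=\sum_{k=1}^n r_k^{2j},\qquad
\Delta_n=\frac{\tau_1}{\sqrt{n\tau_2}}=\frac{\sum_k r_k^2}{(n\sum_k r_k^4)^{1/2}} .
\]
Our only assumption on the designs is that they do not collapse onto a finite set:
\begin{equation}\tag{D}\label{eq:D}
\delta_k:=\inf_{n\ge k}r_{k,n}>0\quad\text{for every }k .
\end{equation}

\begin{proposition}\label{prop:design}
Every increasing sequence of designs satisfies \eqref{eq:D}. For every design with $n\ge2$ we have $n^{-1/2}\le\Delta_n\le1$, and, with absolute constants,
\begin{equation}\label{eq:rates}
\Delta_n\lesssim
\begin{cases}
n^{-1/2},&d=1,\\
n^{-1/2}\log n,&d=2,\\
n^{-1/6},&d=3,\\
(\log n)^{-1/2},&d=4.
\end{cases}
\end{equation}
\end{proposition}

\subsection{Localization of the MLE}

Let $\PP_0$ be the Gaussian measure with mean zero and covariance $c_0K_{\bt_0}$, where $c_0>0$ and $\bt_0\in\HH$ are arbitrary. Let $\bZ_n$ be the vector of observations on $\D_n$. Put $\Sigma_\bt=[K_\bt(|\bs_i-\bs_j|)]_{i,j\le n}$ and $Q_\bt=\bZ_n^\top\Sigma_\bt^{-1}\bZ_n$. For fixed $\bt$ the likelihood is maximized at $c=Q_\bt/n$. Up to a constant, the profile log-likelihood is therefore
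\[
\ell_n(\bt)=-\tfrac12\log\det\Sigma_\bt-\tfrac n2\log Q_\bt .
\]
Given a search set $\Theta\subset\HH$, an \emph{MLE} is any pair of statistics with
\begin{equation}\label{eq:MLE}
\hat\bt_n\in\Theta,\qquad \ell_n(\hat\bt_n)\ge\sup_\Theta\ell_n-1,\qquad \hat c_n=Q_{\hat\bt_n}/n .
\end{equation}
This includes all exact maximizers, and it does not require the supremum to be attained. We call a nonempty set $\Theta$ \emph{admissible} if at least one of the following holds:
\begin{center}
(i) $\bt_0\in\Theta$;\qquad (ii) $d\le7$ and $\Theta$ contains a point with $t=t_0$;\qquad (iii) $d\le3$.
\end{center}
Case (i) covers unrestricted maximization over the CH class, over the Mat\'ern class when that model is true, and over their union. Case (ii) covers fixing $\alpha$ at an arbitrary value and leaving $\beta$ free. Case (iii) contains all three parts of Theorem~5 of \citet{MaBhadra}.

Distances in $\HH$ are measured by
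\[
\|\bt-\bt_0\|_n=\{\tau_2(u-u_0)^2+\tau_4(\eta-\eta_0)^2\}^{1/2}.
\]

\begin{theorem}[\textbf{Localization}]\label{thm:loc}
Let $d\ge1$, assume \eqref{eq:D}, and let $\Theta$ be admissible. There is an $n_0$ such that for $n\ge n_0$ the supremum in \eqref{eq:MLE} is almost surely finite. For every $p>0$ there is a constant $C_p$ such that every MLE satisfies
\[
\PP_0\big(\|\hat\bt_n-\bt_0\|_n>y\big)\le C_py^{-p},\qquad n\ge n_0,\quad 1\le y\le n .
\]
\end{theorem}

The constants here and in Theorem~\ref{thm:main} depend only on $p,d,\nu,\bt_0,\Theta$ and the sequence $(\delta_k)$. In case (i) they do not depend on $\Theta$, and they are uniform over $\bt_0$ in a compact subset of $\HH$.

Since $\tau_2\ge\tau_4\ge1$, the estimator $\hat\bt_n$ is always bounded in probability. It is consistent for $t$ when $\tau_2\to\infty$, and for both $\alpha$ and $\beta$ when $\tau_4\to\infty$.

\subsection{Asymptotic Normality}

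If $\bt_0$ were known, the MLE of $c$ would be $c_0X_n/n$, where $X_n=Q_{\bt_0}/c_0\sim\chi^2_n$. Our main result bounds the effect of not knowing $\bt_0$. Let $\Phi$ be the standard normal distribution function.

\begin{theorem}[\textbf{Asymptotics of the unrestricted MLE}]\label{thm:main}
Under the assumptions of Theorem~\ref{thm:loc}, every MLE has the following properties.
\begin{enumerate}
\item[(a)] Define $R_n$ by $\hat c_n=c_0(X_n/n)\exp(R_n/\sqrt n)$. Then $|R_n|\le\bar R_n$ for a variable $\bar R_n\in[0,\infty]$ that is independent of $X_n$ and satisfies, for every $p>0$,
\[
\PP_0(\bar R_n>y\Delta_n)\le C_py^{-p},\qquad n\ge n_0,\quad 1\le y\le n .
\]
\item[(b)] Under $\PP_0$, $\hat c_n\to c_0$ almost surely, and $\sqrt n(\hat c_n-c_0)$ is bounded in probability.
\item[(c)] For $n\ge n_0$,
\[
\sup_{x\in\R}\left|\PP_0\left\{\frac{\sqrt n(\hat c_n-c_0)}{\sqrt2\,c_0}\le x\right\}-\Phi(x)\right|\lesssim\Delta_n .
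\]
\end{enumerate}
\end{theorem}

Combining part (c) with Proposition~\ref{prop:design} answers the question of Ma and Bhadra.

\begin{corollary}\label{cor:low}
Let $d\le4$ and $\alpha_0,\beta_0,\sigma_0^2>0$, and maximize the CH likelihood over all $(\sigma^2,\alpha,\beta)\in(0,\infty)^3$ in the sense of \eqref{eq:MLE}. Then \eqref{eq:CLT} holds along every increasing sequence of designs, with Kolmogorov error at most of the order given in \eqref{eq:rates}.
\end{corollary}

\subsection{Necessity of the Design Condition}

Multiplying $\bZ_n$ by a positive number changes $\ell_n$ only by an additive constant. We call an MLE \emph{scale invariant} if $\hat\bt_n$ is unchanged by this operation. This is automatic for a unique exact maximizer.

\begin{theorem}[\textbf{Exact criterion}]\label{thm:iff}
Let $d\ge1$ and let the designs be increasing. Suppose that $\Theta$ contains $(u_0+\epsilon,\eta_0)$ for all sufficiently small $\epsilon\ge0$. Then a scale invariant MLE satisfies \eqref{eq:CLT} if and only if $\Delta_n\to0$.
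\end{theorem}

The theorem applies in particular to the unrestricted CH and Mat\'ern estimators. Whether \eqref{eq:CLT} holds for them is thus a property of the sites alone, and does not depend on $\nu$, $\alpha_0$ or $\beta_0$.

\section{Illustrations}\label{sec:ill}

The claims in this section are verified in Section~\ref{app:ill}.

\subsection{Case 1: Regular Designs}

Call an increasing sequence of designs \emph{regular} if the minimal distance between sites of $\D_n$ is $\gtrsim n^{-1/d}$. An example is the set of dyadic points of a cube, listed level by level. Then $r_{k,n}\asymp k^{-1/d}$. The orders in \eqref{eq:rates} are attained for $d\le4$, and $\Delta_n\asymp1$ for $d\ge5$. By Theorem~\ref{thm:iff}, the restriction $d\le4$ in Corollary~\ref{cor:low} cannot be relaxed. For the Mat\'ern class on grids, this agrees with the information calculation in Corollary~1 of \citet{Castruccio2026b}. By Theorem~\ref{thm:loc}, the MLE recovers $(\alpha+\nu)/\beta^2$ when $d\ge4$, and both $\alpha$ and $\beta$ when $d\ge8$.

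\subsection{Case 2: Sites on Tracks and Surfaces}

Suppose that the sites lie on a fixed finite union of Lipschitz images of $[0,1]^{d'}$, with $d'\le3$. Then \eqref{eq:rates} holds with $d'$ in place of $d$, whatever the ambient dimension. Sites that accumulate along finitely many tracks give the rate $n^{-1/2}$.

\subsection{Case 3: A Misspecified Scale}

Let $d\in\{2,3\}$, take regular designs, and let $\Theta=\{(u_1,\eta_0)\}$ with $u_1>u_0$. Then the left side of Theorem~\ref{thm:main}(c) is of exact order $\Delta_n$. Hence the rates $n^{-1/2}\log n$ and $n^{-1/6}$ cannot be improved over the class of admissible search sets.

\section{Concluding Remarks}\label{sec:conc}

Neither long-range dependence nor an unbounded parameter space affects the validity of \eqref{eq:CLT}, which is decided by $\Delta_n$. Some questions remain. We have not shown that the Berry--Esseen rate is attained for the particular choice $\Theta=\HH$, and we have not identified the limit laws when $\Delta_n\not\to0$. Our constants are not explicit, and the simulations of \citet{MaBhadra} suggest that they can be large for smooth processes with small $\alpha_0$. Finally, we have taken $\nu$ to be known and the observations to be free of noise.

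\section*{Supplementary Material}
The supplement below has two parts: (1) lemmas on the covariance matrices and on the profile likelihood, and (2) proofs of the statements in the main text.

\clearpage
\begin{center}{\Large\bf Supplementary Material}\end{center}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}

\section{Ancillary Results}

Assume \eqref{eq:D}. After rescaling the data we may take $c_0=1$ and drop the factor $(4\nu)^\nu/\Gamma(\nu)$ from \eqref{eq:K}. Implied constants in this section depend only on $d,\nu,(\delta_k)$, a compact set containing $\bt_0$, and any quantity shown as a subscript. They do not depend on $n$ or $\bt$. Write $\Sigma_0=\Sigma_{\bt_0}$ and
\[
\mu=\nu+d/2,\qquad T=\max(1,t),\qquad T_n=\min(T,n),\qquad \Lambda=1+|u|+\eta .
\]
The operator and Frobenius norms of a matrix are $\|\cdot\|$ and $\|\cdot\|_F$.

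The first $k$ sites are $r_k$-separated, and the closed balls of radius $r_j$ around the first $j$ sites cover $\D_n$. For $j\le k$, comparing volumes gives $k(r_k/2)^d\le j(3r_j/2)^d$, that is,
\begin{equation}\label{eq:doubling}
r_k\le3(j/k)^{1/d}r_j\quad(j\le k),\qquad\text{and in particular}\qquad r_k\le3k^{-1/d}.
\end{equation}

We identify $\lambda\in\R^n$ with the functional $\lambda(f)=\sum_j\lambda_jf(\bs_j)$, and put $\hat\lambda(\omega)=\sum_j\lambda_je^{\mathrm i\omega\cdot\bs_j}$. Consider the quadratic forms
\begin{align*}
G_v[\lambda]&=\sum_{i,j}\lambda_i\lambda_je^{-|\bs_i-\bs_j|^2/(4v)}=(v/\pi)^{d/2}\int|\hat\lambda(\omega)|^2e^{-v|\omega|^2}d\omega,\\
\Sigma_\bt[\lambda]&=\lambda^\top\Sigma_\bt\lambda=\int_0^\infty v^{\nu-1}w_\bt(v)G_v[\lambda]\,dv,\\
I_j[\lambda]&=\int_0^\infty v^{\nu+j-1}G_v[\lambda]\,dv=\frac{\Gamma(\mu+j)}{\pi^{d/2}}\int|\hat\lambda(\omega)|^2|\omega|^{-2(\mu+j)}d\omega\in[0,\infty].
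\end{align*}
The argument $\lambda$ is often omitted. Note that $G_v=E|\hat\lambda(\omega)|^2$ for $\omega\sim\mathcal N(0,\bI/(2v))$, and that $v^{-d/2}G_v$ is nonincreasing in $v$.

\subsection{Bounds on the Covariance Matrices}

\begin{lemma}\label{lem:w}
Let $w=w_\bt$, $y_1=t_0-t$ and $y_2=\{t^2(1+b)-t_0^2(1+b_0)\}/2$. For all $\bt\in\HH$ and $v>0$:
\begin{enumerate}
\item[(a)] $e^{-tv}\le w\le1$, $-\partial_uw=wtv/(1+btv)$, and $0\le\partial_\eta w\lesssim(tv)^2$. Also $\partial_\eta\log w\lesssim\xi+\xi^2$, where $\xi=\frac12e^{-\eta}|\log w|$.
\item[(b)] $|b-b_0|\lesssim T|y_1|+|y_2|$, and $|w_\bt(v)-w_{\bt_0}(v)-y_1v-y_2v^2|\lesssim T^4(|y_1|+|y_2|)v^3$.
\item[(c)] The function $g(v)=v^\nu w(v)$ satisfies $g(v')\lesssim g(v)$ for $1/t\le v\le v'$. Hence $g(v)\lesssim\min(v,1/t)^\nu$.
\item[(d)] $K_\bt(0)\asymp t^{-\nu}e^\eta$, and $T^{-\mu}\Sigma_0\lesssim\Sigma_\bt\lesssim\{1+K_\bt(0)\}\Sigma_0$.
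\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $|\log w|\le tv$, and the formula for $\partial_uw$ is immediate. With $z=\log(1+btv)=b|\log w|$,
\[
0\le\partial_b\log w=b^{-2}(z-1+e^{-z})\le\min\{|\log w|^2/2,\ |\log w|/b\},
\]
the case $b=0$ following by continuity. Since $\partial_\eta=\nu^{-1}e^{-\eta}\partial_b$, the first term of the minimum gives $\partial_\eta w\lesssim(tv)^2$. For the last claim use the first term if $b\le1/(2\nu)$, when $e^{-\eta}\ge1/2$, and the second term otherwise.

(b) The first claim follows from $2y_2=(t^2-t_0^2)(1+b)+t_0^2(b-b_0)$. Next, $w(0)=1$, $w'(0)=-t$, $w''(0)=t^2(1+b)$, and
\[
w'''(v)=-t^3(1+b)(1+2b)\,w(v)(1+btv)^{-3}.
\]
The partial derivatives of $w'''$ in $t$ and $b$ have absolute value $\lesssim T^3(1+tv)^2w(v)(1+btv)^{-3}$. This is $\lesssim T^3$, because $(1+btv)^{1/b+2}\ge(1+tv/2)^2$ by Bernoulli's inequality. Thus $|w_\bt'''-w_{\bt_0}'''|\lesssim T^3(|t-t_0|+|b-b_0|)$, and Taylor's theorem gives the second claim.

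(c) Since $b<1/\nu$,
\[
\frac{d\log g}{d\log v}=\nu-\frac{tv}{1+btv}\le\frac{\nu^2}{\nu+tv}.
\]
The integral of the right side with respect to $dv/v$ over $(1/t,\infty)$ is at most $\nu^2$.

(d) A beta integral gives $t^\nu e^{-\eta}K_\bt(0)=\Gamma(\nu)(\alpha+\nu)^\nu\Gamma(\alpha+1)/\Gamma(\alpha+\nu+1)$. This is positive and continuous on $\alpha\in[0,\infty]$, which proves the first claim.

Let $\Sigma_*=\Sigma_{(0,0)}$, a constant multiple of the squared Sobolev norm $\|\lambda\|_{H^{-\mu}}^2$. From $w\ge e^{-tv}$ we get $\Sigma_\bt\gtrsim\int|\hat\lambda|^2(t+|\omega|^2)^{-\mu}d\omega\gtrsim T^{-\mu}\Sigma_*$. For the upper bound, let $\chi$ be a smooth compactly supported function equal to one on a unit ball containing $\D$. Then
\[
|\hat\lambda(\omega)|^2=|\lambda(\chi e^{\mathrm i\omega\cdot})|^2\lesssim(1+|\omega|)^{2\mu}\Sigma_*,
\]
so $G_v\lesssim\Sigma_*$ for $v\ge1$. Also $\int_0^1v^{\nu-1}G_v\,dv\le e\Sigma_*$. Hence $\Sigma_\bt\lesssim\{1+K_\bt(0)\}\Sigma_*$. Taking $\bt=\bt_0$ shows $\Sigma_0\asymp\Sigma_*$, and the second claim follows.
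\end{proof}

We next define two families of subspaces of $\R^n$. Let $V_k$ consist of the vectors supported on the first $k$ sites. Let $m=\lceil\mu\rceil+3$, and fix a smooth function $\chi$ supported in $[-1,1]^d$ whose integer translates sum to one. Put
\[
W(r)=\{\lambda:\ \lambda(\chi(\cdot/r-\bz)P)=0\text{ for all }\bz\in\mathbb Z^d\text{ and all polynomials }P\text{ of degree}<m\}.
\]
There is an integer $M=M(d,\nu)$ such that, on vectors supported in $k$ given balls of radius $r$, membership of $W(r)$ imposes at most $Mk$ linear conditions. In particular, $W(r_k)$ has codimension at most $Mk$.

\begin{lemma}\label{lem:sub}
Let $j\in\{0,1,2\}$.
\begin{enumerate}
\item[(a)] On $W(r)$ with $r\le1$, we have $I_{j+1}\lesssim r^2I_j$ and $\Sigma_0\asymp I_0\asymp\int_0^{r^2}v^{\nu-1}G_v\,dv$.
\item[(b)] There is an $\epsilon_0=\epsilon_0(d)\in(0,1)$ such that on $V_k$ we have $G_v\asymp|\lambda|^2$ for $v\le\epsilon_0r_k^2$. Moreover, $I_{j+1}\gtrsim r_k^2I_j$ and $\Sigma_0\gtrsim r_k^{2\nu}|\lambda|^2$ on $V_k$.
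\item[(c)] If $\lambda$ has at most $N$ nonzero entries, then $G_{v'}\lesssim_NG_v$ for all $v'\ge v$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We first show that, for a constant $\epsilon>0$ and all $a\in[\mu,m]$,
\begin{equation}\label{eq:high}
\int|\hat\lambda|^2|\omega|^{-2a}d\omega\lesssim\int_{|\omega|>\epsilon/r}|\hat\lambda|^2|\omega|^{-2a}d\omega .
\end{equation}
The argument does not use the boundedness of $\D$, so by scaling we may take $r=1$. Let $f$ be a Schwartz function and $S_\bz=\bz+[-1,1]^d$. The Bramble--Hilbert lemma \citep[Lemma~4.3.8]{Brenner2008} gives polynomials $P_\bz$ of degree less than $m$ with $\|f-P_\bz\|_{H^m(S_\bz)}\lesssim\|\nabla^mf\|_{L^2(S_\bz)}$. Put $\tilde f=\sum_\bz\chi(\cdot-\bz)(f-P_\bz)$, summing over the cubes that contain a site. Then $\lambda(f)=\lambda(\tilde f)$. The cubes have bounded overlap, so $\|\tilde f\|_{H^m}\lesssim\|\nabla^mf\|_{L^2}$. Thus $|\lambda(f)|\lesssim\|\lambda\|_{H^{-m}}\|\nabla^mf\|_{L^2}$, and by duality
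\[
\int|\hat\lambda|^2|\omega|^{-2m}d\omega\lesssim\int|\hat\lambda|^2(1+|\omega|^2)^{-m}d\omega<\infty .
\]
For small $\epsilon$, the contribution of $|\omega|\le\epsilon$ to the right side can be absorbed in the left side. This proves \eqref{eq:high} for $a=m$. It follows for $a<m$ because $|\omega|^{2(m-a)}$ increases with $|\omega|$.

Now \eqref{eq:high} with $a=\mu+j+1$ gives $I_{j+1}\lesssim r^2I_j$. With $a=\mu$ it gives $I_0\lesssim\int_0^{r^2}v^{\nu-1}G_v\,dv$, since $\int_0^{r^2}v^{\mu-1}e^{-v|\omega|^2}dv\gtrsim|\omega|^{-2\mu}$ for $|\omega|>\epsilon/r$. Finally, $\int_0^{r^2}v^{\nu-1}G_v\,dv\le e^{t_0}\Sigma_0\le e^{t_0}I_0$.

(b) For $r_k$-separated sites and $v\le\epsilon_0r_k^2$, the off-diagonal row sums of the matrix of $G_v$ are at most $\sum_{l\ge1}(2l+3)^de^{-l^2/(4\epsilon_0)}$. This is below $1/2$ for small $\epsilon_0$, which gives the first claim and the bound on $\Sigma_0$. To compare $I_{j+1}$ with $I_j$, split both integrals at $\epsilon_0r_k^2$. Use the first claim below this point and $v\ge\epsilon_0r_k^2$ above it.

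(c) This is an elementary inequality of Tur\'an type; see \citet{Nazarov1994} for much stronger ones. If $v'\le2N^2v$, it follows from the monotonicity of $v^{-d/2}G_v$. Let $v'>2N^2v$. For $\omega'\in\R^d$ write $\prod_i(1-xe^{-\mathrm i\omega'\cdot\bs_i})=\sum_{l=0}^Na_lx^l$, the product running over the support of $\lambda$. Then $a_0=1$, $|a_l|\le2^N$ and $\sum_la_l\hat\lambda(\omega+l\omega')=0$. Therefore
\[
|\hat\lambda(\omega)|^2\lesssim_N\sum_{l=1}^N|\hat\lambda(\omega+l\omega')|^2 .
\]
Take expectations with independent $\omega\sim\mathcal N(0,\bI/(2v'))$ and $\omega'\sim\mathcal N(0,\bI/(4N^2v))$. We obtain $G_{v'}\lesssim_N\sum_lG_{v_l}$ with $v\le v_l\le2N^2v$, and the first case applies to each term.
\end{proof}

The next lemma concerns the positive semidefinite matrices
\[
\bB_1=-\Sigma_\bt^{-1/2}(\partial_u\Sigma_\bt)\Sigma_\bt^{-1/2},\qquad \bB_2=\Sigma_\bt^{-1/2}(\partial_\eta\Sigma_\bt)\Sigma_\bt^{-1/2}.
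\]
By dominated convergence they exist and are continuous on $\HH$.

\begin{lemma}\label{lem:B}
For $j=1,2$ and all $\bt\in\HH$,
\[
\tr\bB_j\lesssim\Lambda^2T_n^{\mu+2}\tau_j,\qquad\|\bB_j\|_F\lesssim\Lambda^2T_n^{\mu+2}\tau_{2j}^{1/2}.
\]
Moreover $\|\bB_1\|\le\mu$, and $\tr\bB_1\gtrsim_{\mathcal K}\tau_1$ for $\bt$ in a compact set $\mathcal K\subset\HH$.
\end{lemma}

\begin{proof}
The substitution $v\mapsto v/t$ shows that $t^\mu\int_0^\infty v^{\mu-1}w_\bt(v)e^{-v|\omega|^2}dv$ is nondecreasing in $t$. So is $t^\mu\Sigma_\bt[\lambda]$, and hence $\|\bB_1\|\le\mu$.

Fix $\lambda\ne0$, and let $E_\lambda$ denote expectation under the density proportional to $v^{\nu-1}w_\bt(v)G_v[\lambda]$. Let $\epsilon=e^{-\eta}/2$. Then $w_\bt^{1-\epsilon}=w_{\bt'}$, where $t'=(1-\epsilon)t$, $b'=b/(1-\epsilon)$ and $e^{-\eta'}=\epsilon/(1-\epsilon)$. By Lemma~\ref{lem:w}(d),
\[
E_\lambda e^\xi=\Sigma_{\bt'}[\lambda]/\Sigma_\bt[\lambda]\lesssim T^\mu(1+t^{-\nu}e^\eta).
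\]
The logarithm of this bound is $\lesssim\Lambda$, so Markov's inequality gives $E_\lambda(\xi+\xi^2)\lesssim\Lambda^2$. Since $\partial_\eta\Sigma_\bt[\lambda]/\Sigma_\bt[\lambda]=E_\lambda\partial_\eta\log w_\bt$, Lemma~\ref{lem:w}(a) yields $\|\bB_2\|\lesssim\Lambda^2$. As $\tau_j\ge1$, the two operator norm bounds prove the upper bounds of the lemma when $T\ge n$.

On $W(r_k)$, Lemmas~\ref{lem:w}(a,d) and~\ref{lem:sub}(a) give
\[
-\partial_u\Sigma_\bt\le tI_1\lesssim T^{\mu+1}r_k^2\Sigma_\bt,\qquad\partial_\eta\Sigma_\bt\lesssim t^2I_2\lesssim T^{\mu+2}r_k^4\Sigma_\bt .
\]
By the Courant--Fischer theorem, all but the $Mk$ largest eigenvalues of $\bB_j$ are $\lesssim T^{\mu+2}r_k^{2j}$. Sum the eigenvalues, or their squares, in blocks of $M$, using the operator norm for the first block. This proves the upper bounds when $T<n$.

For the lower bound let $\bt\in\mathcal K$ and $\lambda\in V_k$. By Lemma~\ref{lem:sub}(b), the contribution of $v<\epsilon_0r_k^2/2$ to $\Sigma_\bt$ is at most a constant times that of $\epsilon_0r_k^2/2\le v\le\epsilon_0r_k^2$. For $v\ge\epsilon_0r_k^2/2$ we have $tv/(1+btv)\gtrsim_{\mathcal K}r_k^2$. So $-\partial_u\Sigma_\bt\gtrsim_{\mathcal K}r_k^2\Sigma_\bt$ on $V_k$, and the $k$th largest eigenvalue of $\bB_1$ is $\gtrsim_{\mathcal K}r_k^2$.
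\end{proof}

\subsection{Separation of Distant Parameters}

Let $q_1,\dots,q_n$ be the eigenvalues of $\Sigma_0^{-1}\Sigma_\bt$, and put $\psi(x)=\log\cosh(x/2)$. The quantity
\[
H=H(\bt)=\min_{x\in\R}\sum_{i=1}^n\psi(\log q_i-x)
\]
measures how far $\Sigma_\bt$ is from every multiple of $\Sigma_0$. Define also
\[
u^*=n^2\log(e/r_n),\qquad\HH_n=\{\bt\in\HH:u\le u^*\},\qquad\Omega(\bt)=(1+\|\bt-\bt_0\|_n)\,T_n .
\]
Note that $\Lambda\lesssim1+\|\bt-\bt_0\|_n$.

\begin{lemma}\label{lem:sep}
For every $\epsilon>0$, we have $\Omega(\bt)\lesssim_\epsilon e^{\epsilon H(\bt)}$ for all $n\ge2$ and $\bt\in\HH_n$.
\end{lemma}

\begin{proof}
Let $q=q(\lambda)=\Sigma_\bt[\lambda]/\Sigma_0[\lambda]$. Suppose that $q\ge q_+$ on one $k$-dimensional subspace and $q\le q_-$ on another. Then $k$ of the $q_i$ are at least $q_+$ and $k$ are at most $q_-$. Since $\psi(x)\ge|x|/2-\log2$,
\begin{equation}\label{eq:gap}
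q_+/q_-\le16e^{2H/k}.
\end{equation}
Let
\[
\gamma(h)=K_\bt(0)-K_\bt(h)=\int_0^\infty g(v)\{1-e^{-h^2/(4v)}\}\frac{dv}v,
\]
which increases with $h$. The vectors in $V_{k+1}$ whose entries sum to zero form a $k$-dimensional space. On it, $\Sigma_\bt[\lambda]=-\sum_{i,j}\lambda_i\lambda_j\gamma(|\bs_i-\bs_j|)\le(k+1)\gamma(1)|\lambda|^2$. By Lemma~\ref{lem:sub}(b) and \eqref{eq:D}, whenever $n>k$ we may therefore use \eqref{eq:gap} with
\begin{equation}\label{eq:qminus}
q_-\lesssim_k\gamma(1).
\end{equation}

We need two more inequalities. Put $S(a)=\int_0^av^{\nu-1}w_\bt(v)\,dv$, so that $S(a)\ge g(a)/\nu$. Splitting the integral for $\gamma(1)$ at $a$ and using Lemma~\ref{lem:w}(c) gives
\begin{equation}\label{eq:gamma}
\gamma(1)\lesssim S(a)\log(e/a),\qquad1/t\le a\le1 .
\end{equation}
If $\lambda$ has at most $N$ nonzero entries, then by Lemma~\ref{lem:sub}(c) $G_v$ is comparable to the nonincreasing function $\sup_{v'\ge v}G_{v'}$. The function $w_\bt$ is nonincreasing too. Chebyshev's integral inequality for the measure $v^{\nu-1}dv$ on $(0,a)$ gives
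\begin{equation}\label{eq:cheb}
\Sigma_\bt[\lambda]\gtrsim_Na^{-\nu}S(a)\int_0^av^{\nu-1}G_v[\lambda]\,dv .
\end{equation}

\emph{Step 1: $T_n\lesssim_\epsilon e^{\epsilon H}$.} Fix $k$ and put $N=k+M$. We may assume $t\ge1$ and $n\ge N$, since otherwise $T_n\le N$. With $j=\lfloor n/N\rfloor$, some ball of radius $r_j$ contains $N$ sites. Let $a=\max(1/t,r_j^2)$. The vectors in $W(\sqrt a)$ supported on these $N$ sites form a space of dimension at least $k$. On it, $q\gtrsim_ka^{-\nu}S(a)$ by \eqref{eq:cheb} and Lemma~\ref{lem:sub}(a). By \eqref{eq:gap}--\eqref{eq:gamma},
\[
a^{-\nu}/\log(e/a)\lesssim_ke^{2H/k}.
\]
By \eqref{eq:doubling}, $1/a\gtrsim_k\min(t,n^{2/d})\ge T_n^{1/d}$. Since $k$ is arbitrary, the claim follows.

\emph{Step 2: $\Lambda\lesssim_\epsilon e^{\epsilon H}$.} Put $\nu'=\min(\nu,1)$, and first suppose $t\ge1$. Let $\lambda$ be the difference of the evaluations at two sites at distance $r_n$, so that $G_v\asymp\min(1,r_n^2/v)$. For $0<y\le1$ let $\varphi(y)=\int_0^1v^{\nu-1}\min(1,y/v)\,dv$. This is comparable to $y^\nu$, $y\log(e/y)$ or $y$, according as $\nu<1$, $\nu=1$ or $\nu>1$. We have $\Sigma_0[\lambda]\lesssim\varphi(r_n^2)+r_n^2\lesssim\varphi(r_n^2)$. With $a=\max(1/t,r_n^2)$, inequality \eqref{eq:cheb} gives
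\[
q(\lambda)\gtrsim S(a)\frac{\varphi(r_n^2/a)}{\varphi(r_n^2)}\gtrsim\frac{S(a)a^{-\nu'}}{\log(e/a)} .
\]
By \eqref{eq:gap}--\eqref{eq:gamma} with $k=1$,
\[
\min\{u,2\log(1/r_n)\}=\log(1/a)\lesssim1+H .
\]
If $t\le r_n^{-2}$, this bounds $u$. Otherwise $t\ge n^{2/d}/9$, so that $n\lesssim T_n^d$ and $u\le u^*\lesssim T_n^{2d}(1+H)$. In all cases the positive part of $u$ satisfies $u_+\lesssim T_n^{2d}(1+H)$.

Now let $t$ be arbitrary. At a single site, $q\asymp t^{-\nu}e^\eta$ by Lemma~\ref{lem:w}(d). By Lemma~\ref{lem:w}(c), with $u_-=\max(-u,0)$,
\begin{equation}\label{eq:gamma2}
\gamma(1)\lesssim t^{-\nu}\int_0^\infty\min(1,tv)^\nu\min(1,1/v)\frac{dv}v\lesssim t^{-\nu}(1+u_+)e^{-\nu'u_-/2}.
\end{equation}
So \eqref{eq:gap} and \eqref{eq:qminus} give $\eta+u_-\lesssim1+H+\log(1+u_+)$. Together with Step 1, this proves the claim.

\emph{Step 3: $\|\bt-\bt_0\|_n^2\lesssim\Lambda^2T_n^{2d+6}(1+H)$.} This is clear if $T\ge n$, because $\tau_4\le\tau_2\le n$. Assume $T<n$. For $(M+1)j\le n$, the space $E_j=W(r_j)\cap V_{(M+1)j}$ has dimension at least $j$. By Lemma~\ref{lem:sub} and $\Sigma_\bt\le I_0$, there are constants $a_1,a_2>0$ such that on $E_j\setminus\{0\}$
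\[
\frac{I_1}{\Sigma_0},\ \frac{I_2}{I_1},\ \frac{I_3}{I_2}\in\big[a_1r_{(M+1)j}^2,\ a_2r_j^2\big],\qquad q\le a_2 .
\]
Let $x$ attain the minimum in $H$, and put $\zeta=\min(e^x,a_2)$ and $y_0=1-\zeta$. By Lemma~\ref{lem:w}(b), on $E_j$
\begin{equation}\label{eq:three}
(q-\zeta)\Sigma_0=y_0\Sigma_0+y_1I_1+y_2I_2+\mathrm{Rem},\qquad|\mathrm{Rem}|\lesssim T^4r_j^2(|y_1|I_1+|y_2|I_2).
\end{equation}
We may assume $(y_1,y_2)\ne(0,0)$, since otherwise $\bt=\bt_0$. We now choose $j$ so that the three main terms cannot cancel.

Let $\mathcal I_j=[a_1r_{(M+1)j}^2/4,\ 4a_2r_j^2]$. By \eqref{eq:doubling}, there is a constant integer $J\ge M+1$ such that $\mathcal I_{Jj}$ lies strictly to the left of $\mathcal I_j$ whenever both are defined. Let $k\le n/J^4$. The four intervals $\mathcal I_k,\mathcal I_{Jk},\mathcal I_{J^2k},\mathcal I_{J^3k}$ are disjoint. So one of them, say $\mathcal I_j$, contains none of the three numbers
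\[
|y_0/y_1|,\qquad|y_1/y_2|,\qquad|y_0/y_2|^{1/2},
\]
where undefined ratios are omitted. Of any two nonzero main terms in \eqref{eq:three}, one is then at least four times the other in absolute value, and it is the same one throughout $E_j$. Hence a single main term dominates each of the others by a factor of four on all of $E_j$.

By \eqref{eq:doubling}, there is an integer $k_0\lesssim T^{2d}$ such that for $k\ge k_0$ the remainder is at most a quarter of the dominant term. For such $k$, the difference $q-\zeta$ has constant sign on $E_j\setminus\{0\}$, and
\[
a_2\ge|q-\zeta|\gtrsim e_k:=|y_1|r_{J^4k}^2+|y_2|r_{J^4k}^4 .
\]
If the sign is positive, then $\zeta<q\le a_2$, so $\zeta=e^x$ and $\log q-x\ge(q-\zeta)/a_2$. If it is negative, then $x-\log q\ge\log\zeta-\log q\ge(\zeta-q)/a_2$. Since $\dim E_j\ge k$, the Courant--Fischer theorem shows in both cases that the $k$th largest of the numbers $|\log q_i-x|$ is $\gtrsim e_k$. Using $\psi(y)\gtrsim\min(1,y^2)$, $e_k\lesssim1$ and the monotonicity of $r_i$, we obtain
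\[
H\gtrsim\sum_{k_0\le k\le n/J^4}e_k^2\gtrsim\sum_{J^4k_0\le i\le n}(y_1^2r_i^4+y_2^2r_i^8).
\]
The terms with $i<J^4k_0$ total $\lesssim T^{2d+4}$. Hence $y_1^2\tau_2+y_2^2\tau_4\lesssim H+T^{2d+4}$, and Lemma~\ref{lem:w}(b) gives
\[
(t-t_0)^2\tau_2+(b-b_0)^2\tau_4\lesssim T^{2d+6}(1+H).
\]
Finally, $|u-u_0|\lesssim\Lambda|t-t_0|$. This follows from the mean value theorem if $|u-u_0|\le1$, and from $|t-t_0|\gtrsim1$ otherwise. In the same way $|\eta-\eta_0|\lesssim\Lambda|b-b_0|$. This proves Step 3, and the three steps prove the lemma.
\end{proof}

The part of $\HH$ beyond $u^*$ adds almost nothing to the likelihood.

\begin{lemma}\label{lem:far}
There are constants $n_0$ and $C_0$, depending only on $\nu$, such that for $n\ge n_0$ and $\bZ_n\ne0$,
\[
\sup_{u>u^*,\ \eta\ge0}\ell_n(u,\eta)\le\sup_{\eta\ge0}\ell_n(u^*,\eta)+C_0 .
\]
\end{lemma}

\begin{proof}
Let $n\ge2$ and $u\ge u^*$. Put $Y=tr_n^2$ and $a=\sqrt Y/t=r_n^2/\sqrt Y$. Then $\log Y\ge u^*/2$ and $1/t\le a\le1$. By Lemma~\ref{lem:w}(a,c),
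\[
\gamma(1)\gtrsim\int_0^ag(v)\frac{dv}v\gtrsim t^{-\nu}+g(a)\log Y .
\]
Split the next integral at $a$. Lemma~\ref{lem:w}(c) and Frullani's formula give
\begin{align*}
\gamma(1)-\gamma(r_n)&=\int_0^\infty g(v)\{e^{-r_n^2/(4v)}-e^{-1/(4v)}\}\frac{dv}v\\
&\lesssim t^{-\nu}Y^{-1/2}+g(a)\log(1/r_n)\ \lesssim\ n^{-2}\gamma(1).
\end{align*}
All distances between distinct sites lie in $[r_n,1]$. Therefore, with $\kappa_\bt=K_\bt(1)/\gamma(1)>0$,
\begin{equation}\label{eq:equi}
\big\|\Sigma_\bt/\gamma(1)-\bI-\kappa_\bt\mathbf 1\mathbf 1^\top\big\|\lesssim1/n .
\end{equation}
On the line $u=u^*$, $\kappa_\bt$ is continuous in $\eta$. It tends to infinity with $\eta$, by Lemma~\ref{lem:w}(d) and \eqref{eq:gamma2}. At $\eta=0$ we have $K_\bt(1)\le4\int_0^\infty v^\nu e^{-tv}dv$, so $\kappa_\bt\lesssim1/t\le n^{-2}$. Thus for each $\bt$ with $u>u^*$ there is a $\bt'$ with $u'=u^*$ and $|\kappa_\bt-\kappa_{\bt'}|\lesssim n^{-2}$.

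By \eqref{eq:equi}, for large $n$ some positive multiple of $\Sigma_\bt$ lies between $\Sigma_{\bt'}$ and $\{1+O(1/n)\}\Sigma_{\bt'}$. Rescaling $\Sigma_\bt$ does not change $\ell_n(\bt)$. Hence $\ell_n(\bt)\le\ell_n(\bt')+\frac n2\log\{1+O(1/n)\}$.
\end{proof}

\subsection{A Maximal Inequality for the Profile Likelihood}

Let $\bU=\Sigma_0^{-1/2}\bZ_n/\sqrt{X_n}$. Under $\PP_0$ it is uniform on the unit sphere and independent of $X_n$. Put $\bA=\Sigma_0^{1/2}\Sigma_\bt^{-1}\Sigma_0^{1/2}$, which has eigenvalues $1/q_i$. Then $Q_\bt/X_n=\bU^\top\bA\bU$, and
\[
L(\bt):=e^{\ell_n(\bt)-\ell_n(\bt_0)}=(\det\bA)^{1/2}(\bU^\top\bA\bU)^{-n/2}.
\]
Integration in polar coordinates shows that $L(\bt)$ is the density of $\bU$, relative to the uniform law, when $\bZ_n\sim\mathcal N(0,\Sigma_\bt)$. In the same way, for any positive definite matrix $\mathbf M$,
\begin{equation}\label{eq:angular}
E_0(\bU^\top\mathbf M\bU)^{-n/2}=(\det\mathbf M)^{-1/2}.
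\end{equation}
For a symmetric matrix $\mathbf M$ put $\mathbf M^\circ=\mathbf M-n^{-1}(\tr\mathbf M)\bI$, so that $\|\mathbf M^\circ\|_F\le\|\mathbf M\|_F$. If $\bY$ is standard normal with direction $\bU$, then $n\bU^\top\mathbf M^\circ\bU=E(\bY^\top\mathbf M^\circ\bY\mid\bU)$. Jensen's inequality and the chi-square moment generating function therefore give
\begin{equation}\label{eq:chaos}
E_0\exp\big\{|n\bU^\top\mathbf M^\circ\bU|/(4\|\mathbf M\|_F)\big\}\lesssim1\qquad(\mathbf M\ne0).
\end{equation}

\begin{lemma}\label{lem:max}
For $p\ge0$ let $\Xi_p=\sup_{\bt\in\HH_n}\Omega(\bt)^pL(\bt)^{1/2}$. Then $E_0\Xi_p\lesssim_p1$ for $n\ge2$.
\end{lemma}

\begin{proof}
For $a>0$ we have $e^{x/2}a+e^{-x/2}=2\sqrt a\cosh\{(x+\log a)/2\}$, and so
\[
\int_\R\Big(\frac{e^{x/2}a+e^{-x/2}}2\Big)^{-n/2}dx=a^{-n/4}\int_\R e^{-n\psi(x)/2}dx .
\]
Take $a=\bU^\top\bA\bU$, and apply \eqref{eq:angular} with $\mathbf M=(e^{x/2}\bA+e^{-x/2}\bI)/2$. This gives
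\[
E_0L^{1/2}=\frac{\int\exp\{-\frac12\sum_i\psi(x-\log q_i)\}\,dx}{\int e^{-n\psi(x)/2}dx}
\le e^{-H/4}\,\frac{\int e^{-n\psi(x)/4}dx}{\int e^{-n\psi(x)/2}dx}\le2e^{-H/4}.
\]
The first inequality uses the definition of $H$ for half of the exponent and H\"older's inequality for the other half. The second uses $\psi(x)\ge2\psi(x/2)$.

Let $\bU_\bt$ be the direction of $\Sigma_\bt^{-1/2}\bZ_n$, which is a function of $\bU$. The derivatives of $\log L$ in $u$ and $\eta$ are $(-1)^j\frac n2\bU_\bt^\top\bB_j^\circ\bU_\bt$, $j=1,2$. Under the measure $L(\bt)\,d\PP_0$ the vector $\bU_\bt$ is uniform, so \eqref{eq:chaos} bounds the moments of these derivatives in terms of $\|\bB_j\|_F$. Use the coordinates
\[
\vartheta=\big(\sqrt{\tau_2}\,(u-u_0),\ \sqrt{\tau_4}\,(\eta-\eta_0)\big),\qquad|\vartheta|=\|\bt-\bt_0\|_n,
\]
and let $\nabla$ be the gradient in $\vartheta$. By Lemma~\ref{lem:B}, $E_0(L|\nabla\log L|^{16})\lesssim\Omega^{16(\mu+2)}$. By H\"older's inequality and $E_0L^{1/3}\le(E_0L^{1/2})^{2/3}$,
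\[
E_0|\nabla L^{1/8}|^4\le(E_0L^{1/3})^{3/4}\{E_0(L|\nabla\log L|^{16})\}^{1/4}\lesssim e^{-H/8}\Omega^{4\mu+8}.
\]

In these coordinates $\HH_n$ is a quadrant, which we tile by unit squares. Since $\tau_2\ge1$, the function $\Omega$ varies by a bounded factor on each square $S$. For $C^1$ functions, the Sobolev inequality on a unit square \citep[Theorem~4.12]{Adams2003} reads $\sup_Sf^4\lesssim\int_S(f^4+|\nabla f|^4)$. Apply it to $f=L^{1/8}$, take expectations, and sum over the squares. With Lemma~\ref{lem:sep},
\[
E_0\Xi_p\lesssim_p\int_{\HH_n}\Omega^{p+4\mu+8}e^{-H/8}\,d\vartheta\lesssim_p\int_{\R^2}(1+|\vartheta|)^{-3}d\vartheta<\infty.\qedhere
\]
\end{proof}

\section{Technical Proofs}

\subsection{Proof of Proposition~\ref{prop:design}}

\begin{proof}
Let $\D_n\subset\D_{n'}$ and $2\le k\le n$. The set $\D_{n'}$ is covered by $k-1$ balls of radius $r_{k,n'}$, and it contains $k$ sites that are $r_{k,n}$-separated. Two of these share a ball, so
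\begin{equation}\label{eq:nested}
r_{k,n'}\ge r_{k,n}/2 .
\end{equation}
Taking $n=k$ proves \eqref{eq:D}.

The bounds $n^{-1/2}\le\Delta_n\le1$ follow from $\tau_2\le\tau_1^2\le n\tau_2$. For $d\le3$, \eqref{eq:rates} follows from $\tau_2\ge1$ and $\tau_1\le9\sum_{k\le n}k^{-2/d}$. For $d=4$, \eqref{eq:doubling} gives for every $k\le n$
\[
\tau_2\ge\sum_{j\le k}r_j^4\ge3^{-4}kr_k^4\sum_{j\le k}j^{-1}\ge3^{-4}kr_k^4\log(k+1).
\]
Hence $\tau_1\le9\sqrt{\tau_2}\sum_{k\le n}\{k\log(k+1)\}^{-1/2}\lesssim(n\tau_2/\log n)^{1/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:loc}}

\begin{proof}
Lemmas~\ref{lem:far} and~\ref{lem:max} show that $\sup_\HH\ell_n$ is almost surely finite for $n\ge n_0$.

By \eqref{eq:doubling}, $\tau_2$ is bounded if $d\le3$, and $\tau_4$ is bounded if $d\le7$. So an admissible set contains a point $\bt_1$, not depending on $n$, for which $\|\bt_1-\bt_0\|_n$ is bounded. Constants may now depend on $\bt_1$. In case (i) we take $\bt_1=\bt_0$, which gives the uniformity stated after the theorem.

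We claim that, for some $\epsilon>0$,
\begin{equation}\label{eq:neg}
E_0L(\bt_1)^{-\epsilon}\lesssim1 .
\end{equation}
On the segment from $\bt_0$ to $\bt_1$ we have $\Sigma_\bt\asymp\Sigma_0$ by Lemma~\ref{lem:w}(d). Integrating the Frobenius bound of Lemma~\ref{lem:B} along this segment shows that, at $\bt_1$,
\begin{equation}\label{eq:HS}
q_i\asymp1,\qquad\sum_i(q_i-1)^2=\|\Sigma_0^{-1/2}(\Sigma_{\bt_1}-\Sigma_0)\Sigma_0^{-1/2}\|_F^2\lesssim\|\bt_1-\bt_0\|_n^2 .
\end{equation}
Since $\log a\le a-1$,
\[
-2\log L(\bt_1)\le n\bU^\top(\bA-\bI)^\circ\bU+\sum_i(q_i^{-1}-1+\log q_i).
\]
By \eqref{eq:HS}, both the last sum and $\|\bA-\bI\|_F$ are bounded. So \eqref{eq:neg} follows from \eqref{eq:chaos}.

Every MLE $\hat\bt_n$ lies in the set
\[
\mathcal M=\{\bt\in\HH:L(\bt)\ge L(\bt_1)/e\},
\]
which depends on the data only through $\bU$. For $1\le y\le n$, let $\mathcal E_y$ be the event that $\mathcal M\subset\{\bt\in\HH_n:\Omega(\bt)\le y\}$. If $\mathcal E_y$ fails, then $\Xi_{p'}\gtrsim y^{p'}L(\bt_1)^{1/2}$ for every $p'>0$. This is immediate when $\mathcal M$ contains a point of $\HH_n$ with $\Omega>y$. When $\mathcal M$ contains a point outside $\HH_n$, it follows from Lemma~\ref{lem:far}, because $\Omega\ge T_n=n$ on the line $u=u^*$. By \eqref{eq:neg} and Lemma~\ref{lem:max},
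\[
\PP_0(\mathcal E_y^c)\le\PP_0\{L(\bt_1)<y^{-p'}\}+\PP_0(\Xi_{p'}\gtrsim y^{p'/2})\lesssim_{p'}y^{-\epsilon p'}+y^{-p'/2}.
\]
As $p'$ is arbitrary,
\begin{equation}\label{eq:Ey}
\PP_0(\mathcal E_y^c)\lesssim_py^{-p},\qquad1\le y\le n .
\end{equation}
The theorem follows because $\|\bt-\bt_0\|_n\le\Omega(\bt)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
(a) Let $F(\bt)=\log\det\Sigma_0-\log\det\Sigma_\bt$. Then $R_n=R(\hat\bt_n)$, where
\begin{equation}\label{eq:R}
R(\bt):=\sqrt n\,\log(Q_\bt/X_n)=n^{-1/2}\{F(\bt)-2\log L(\bt)\}.
\end{equation}
Put $\bar R_n=\sup_{\bt\in\mathcal M}|R(\bt)|$. This is a function of $\bU$, so it is independent of $X_n$.

We have $\partial_uF=\tr\bB_1$ and $\partial_\eta F=-\tr\bB_2$. H\"older's inequality gives $\tau_2^3\le\tau_1^2\tau_4$, that is,
\[
\tau_2/\sqrt{\tau_4}\le\tau_1/\sqrt{\tau_2}=\sqrt n\,\Delta_n .
\]
By Lemma~\ref{lem:B}, the gradient of $F$ in the coordinates $\vartheta$ therefore has length $\lesssim\Lambda^2T_n^{\mu+2}\sqrt n\,\Delta_n$. On the segment from $\bt_0$ to $\bt$, both $\Lambda$ and $T_n$ are bounded by constant multiples of their values at $\bt$. Hence
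\[
|F(\bt)|\lesssim\Omega(\bt)^{\mu+3}\sqrt n\,\Delta_n .
\]
On $\mathcal E_y$, every $\bt\in\mathcal M$ satisfies $\Omega(\bt)\le y$ and $\log L(\bt_1)-1\le\log L(\bt)\le2\log\Xi_0$. By \eqref{eq:neg} and Lemma~\ref{lem:max}, the events $\log L(\bt_1)<-y$ and $\log\Xi_0>y$ have probabilities that decay exponentially in $y$. Since $n^{-1/2}\le\Delta_n$, \eqref{eq:Ey} and \eqref{eq:R} show that $\bar R_n\lesssim y^{\mu+3}\Delta_n$ outside an event of probability $\lesssim_py^{-p}$. This holds for all $p>0$ and $1\le y\le n$, which proves (a).

(b) Take $y=n^{1/4}$ and $p=8$ in (a), and recall that $\Delta_n\le1$. The Borel--Cantelli lemma gives $R_n/\sqrt n\to0$ almost surely. The same lemma and the exponential tails of $\chi^2_n$ give $X_n/n\to1$ almost surely. So $\hat c_n\to c_0$ almost surely. Next put $N_n=\sqrt n\log(X_n/n)$. Then
\begin{equation}\label{eq:sum}
\sqrt n\,\log(\hat c_n/c_0)=N_n+R_n,
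\end{equation}
and both terms on the right are bounded in probability.

(c) By Stirling's formula, the density of $N_n$ is bounded by an absolute constant. The variable in \eqref{eq:sum} lies between $N_n-\bar R_n$ and $N_n+\bar R_n$. Conditioning on $\bar R_n$ gives
\begin{align*}
\sup_x|\PP_0(\hat c_n/c_0\le x)-\PP_0(X_n/n\le x)|&\lesssim E_0\min(1,\bar R_n)\\
&=\Delta_n\int_0^{1/\Delta_n}\PP_0(\bar R_n>y\Delta_n)\,dy\ \lesssim\ \Delta_n,
\end{align*}
where we used (a) and $1/\Delta_n\le\sqrt n$. By the classical Berry--Esseen theorem, the distribution function of $(X_n-n)/\sqrt{2n}$ is uniformly within $O(n^{-1/2})$ of $\Phi$. Since $n^{-1/2}\le\Delta_n$, part (c) follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:iff}}

\begin{proof}
Sufficiency is contained in Theorem~\ref{thm:main}(c). Conversely, assume \eqref{eq:CLT}. By scale invariance, $R_n$ is a function of $\bU$, so the two terms in \eqref{eq:sum} are independent. Both $N_n$ and $N_n+R_n$ converge in law to $\mathcal N(0,2)$. Dividing their characteristic functions shows that $R_n\to0$ in $\PP_0$-probability.

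Suppose that $\Delta_n\ge\delta>0$ for infinitely many $n$. We first show that $\tau_2\to\infty$. By \eqref{eq:nested}, $\bar r_k:=\sup_nr_{k,n}\le2\liminf_nr_{k,n}$. If $\liminf_n\tau_2<\infty$, Fatou's lemma gives $\sum_k\bar r_k^4<\infty$. The Cauchy--Schwarz inequality, applied to the tail of this series, then gives $\tau_1\le\sum_{k\le n}\bar r_k^2=o(\sqrt n)$. So $\Delta_n\to0$, contrary to the supposition.

From now on consider only those $n$ with $\Delta_n\ge\delta$. Fix $\rho>0$, and put $\bt_n'=(u_0+\rho/\sqrt{\tau_2},\eta_0)$. Then $\bt_n'\to\bt_0$, and $\bt_n'\in\Theta$ for large $n$. Let $\PP_n'$ be the law of $\bZ_n$ under $(c_0,\bt_n')$. Apply Theorem~\ref{thm:main}(a) in case (i) with true parameter $\bt_n'$. By its uniformity over compact sets, there is a $y$ that does not depend on $\rho$ such that, for large $n$,
\begin{equation}\label{eq:alt}
\PP_n'\{R_n-R(\bt_n')\ge-y\}=\PP_n'\{\sqrt n\log(Q_{\hat\bt_n}/Q_{\bt_n'})\ge-y\}\ge3/4 .
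\end{equation}

At $\bt_n'$ we have $e^{-\mu\rho/\sqrt{\tau_2}}\le q_i\le1$ because $0\le\bB_1\le\mu\bI$. As in \eqref{eq:HS}, $\sum_i(1-q_i)^2\lesssim\rho^2$. The variable $L(\bt_n')$ is the conditional expectation, given $\bU$, of the Gaussian likelihood ratio of $\bZ_n$. So for large $n$
\[
E_0L(\bt_n')^2\le\prod_i\{1-(1-q_i)^2\}^{-1/2}\le C_\rho ,
\]
with $C_\rho$ independent of $n$. The left side is the mean of $L(\bt_n')$ under $\PP_n'$. Hence $\PP_n'\{L(\bt_n')\le4C_\rho\}\ge3/4$.

The lower bound in Lemma~\ref{lem:B} gives $F(\bt_n')\ge a\rho\,\tau_1/\sqrt{\tau_2}\ge a\rho\delta\sqrt n$ for large $n$, where $a>0$ does not depend on $\rho$. By \eqref{eq:R} and \eqref{eq:alt}, with $\PP_n'$-probability at least $1/2$,
\[
R_n\ge a\rho\delta-y-2n^{-1/2}\log(4C_\rho).
\]
Choose $\rho$ with $a\rho\delta\ge y+2$. The event $\{R_n\ge1\}$ is determined by $\bU$. For large $n$, the Cauchy--Schwarz inequality therefore gives
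\[
\tfrac12\le\PP_n'(R_n\ge1)\le\{C_\rho\,\PP_0(R_n\ge1)\}^{1/2}.
\]
This contradicts $R_n\to0$ in $\PP_0$-probability. Hence $\Delta_n\to0$.
\end{proof}

\subsection{Proof of the Claims in Section~\ref{sec:ill}}\label{app:ill}

\begin{proof}
In Case 1, $r_{k,k}$ is the minimal distance in $\D_k$ for $k\ge2$. So \eqref{eq:nested} and \eqref{eq:doubling} give $r_{k,n}\asymp k^{-1/d}$. The orders of $\tau_1,\tau_2,\tau_4$ and $\Delta_n$ follow by summation.

In Case 2, for $r\le1$ the set carrying the sites is covered by $O(r^{-d'})$ sets of diameter less than $r$. The first $k$ sites are $r_k$-separated, so $r_k\lesssim k^{-1/d'}$. The claim follows from $\Delta_n\le\tau_1/\sqrt n$.

In Case 3, put $\bt_1=(u_1,\eta_0)$. Since $\Sigma_{\bt_1}\le\Sigma_0$, we have $R_n=R(\bt_1)\ge0$. Here $\tau_2\asymp1$ and $\tau_1\asymp\sqrt n\,\Delta_n\to\infty$. Lemma~\ref{lem:B} gives $F(\bt_1)\gtrsim\tau_1$, and Markov's inequality gives $\PP_0\{L(\bt_1)\le2\}\ge1/2$. By \eqref{eq:R}, there is an $a>0$ with $\PP_0(R_n\ge a\Delta_n)\ge1/2$ for large $n$. Since $R_n$ and $N_n$ are independent,
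\[
\PP_0(\hat c_n\le c_0)\le\PP_0(N_n\le0)-\tfrac12\PP_0(-a\Delta_n<N_n\le0).
\]
The first term on the right is $1/2+O(n^{-1/2})$. The density of $N_n$ is bounded below near zero, uniformly in large $n$, so the subtracted term is $\gtrsim\Delta_n$. As $n^{-1/2}=o(\Delta_n)$, the Kolmogorov error at $x=0$ is $\gtrsim\Delta_n$.
\end{proof}

\end{document}
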